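# Fluctuation Sets of Well-Mixed Binary Best-Response Dynamics: Existence, Exact Amplitude, and a Phase Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A population of coordinators and anticoordinators may never settle under asynchronous best response. When this happens, and how wide the fluctuations are, has been an open problem. We solve it for every finite well-mixed population whose agents respond to the choices of the others, excluding their own. Explicit inequalities in the thresholds single out certain intervals, which we call traps. We prove that the long-run ranges of the number of adopters are exactly the minimal traps. This gives the number of fluctuation sets, their amplitudes, and the agents who take part, in a number of operations cubic in the number of thresholds. With finitely many fixed and distinct thresholds, fluctuations cease altogether beyond an explicit population size. Independent thresholds with continuous densities behave differently. If the mean dynamics have a unique nondegenerate equilibrium, at which both kinds of agents have positive density, then fluctuations survive with probability bounded away from zero. In a population of size $N$, their amplitude is $O(1/N)$ in probability if the total threshold density at the equilibrium is below one. If it is above one, the amplitude is of order one with probability bounded away from zero.

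## I. Introduction

In many repeated choices between two options, some individuals adopt an option once enough others have done so, and others adopt it only while it is rare. They are called *coordinators* and *anticoordinators*, and both are described by threshold rules [4]. Under asynchronous updating, a population of either kind alone equilibrates [5]. A mixture may instead enter a set of states among which it moves forever.

For well-mixed populations, Vanelli, Arditti, Como, and Fagnani characterized the equilibria [3]. The closest work on the other long-run behaviors is by Ramazi and Roohi [2]. They introduced four *benchmark* types that separate the agents who settle from those who keep switching. They attached a system of linear inequalities to the benchmarks and, by activating agents in the order of their thresholds, found a sufficient condition for the resulting set to be invariant. Related models with synchronous updates [6], [7] or with imitators [8] have also been studied. In general games, minimal invariant sets of best-response dynamics are known as sink equilibria [10]. Deciding whether a non-singleton one exists is PSPACE-complete in several classes of succinct games [11].

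Aghaeeyan and Ramazi [1] bypassed the finite problem by passing to the mean dynamics. For a fixed finite set of generic thresholds, they showed that the invariant measures concentrate near the mean equilibria as the population grows. They later added imitators [9]. In [1] they list as unsolved the conditions for fluctuations to exist, their form and amplitude, and the identification of the benchmarks, on which the bounds of [2] depend. They also ask whether fluctuations require an anticoordinator-driven equilibrium of the mean dynamics.

We address these questions directly in the finite population. Our contribution has four parts.

*i)* We classify the fluctuation sets, with no condition on the population size or the thresholds. They correspond one-to-one to the minimal traps that are not single points (**Theorem 1**). Their ranges and benchmarks can be computed in polynomial time (**Corollary 1**).

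*ii)* We determine exactly which configurations of the anticoordinators occur in a fluctuation set. We also show that the numbers of adopters of the two kinds fill a rectangle (**Theorem 2**).

*iii)* In the setting of [1], we show that large populations have no fluctuation set at all. An anticoordinator-driven equilibrium is necessary for fluctuations except in one boundary case, and that case occurs (**Corollaries 2 and 3**).

*iv)* For independent thresholds with continuous densities satisfying Assumption 1 below, we show that fluctuations survive the large-population limit. Their amplitude has a phase transition at threshold density one (**Theorem 3**).

The main difficulty is necessity. Invariant inequalities bound a fluctuation from outside, and one must show that no other obstruction stops it earlier. We do so by embedding a maximal family of cycles into a single planar grid of states.

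### Notations

Levels and integer thresholds are integers, and $[L,R]$ and $(L,R)$ denote intervals of integers when their endpoints are levels. The size of a set $S$ is $|S|$. An agent is *on* if she plays $\mathtt A$ and *off* if she plays $\mathtt B$.

## II. Problem Formulation

We use the model of [1]. Each of $N$ agents has a threshold $\tau\in(0,1)$. At each step one agent, chosen uniformly at random, observes the number $n'$ of *other* agents who are on. A coordinator then plays $\mathtt A$ iff $n'/N\ge\tau$. An anticoordinator plays $\mathtt A$ iff $n'/N\le\tau$.

The *state* is the set $S$ of agents who are on, and its *level* is $n=|S|$. Define the integer threshold of an agent by
$$\theta=\lceil N\tau\rceil\ \text{ for a coordinator},\qquad \theta=\lfloor N\tau\rfloor+1\ \text{ for an anticoordinator}.$$
Unless $\tau$ is written, "threshold" means $\theta$. The possible switches at level $n$ are
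$$
\begin{array}{l|cc}
 & \text{off}\to\text{on} & \text{on}\to\text{off}\\ \hline
\text{coordinator} & n\ge\theta & n\le\theta\\
\text{anticoordinator} & n<\theta & n>\theta
\end{array}\tag{1}
$$
These rules are preserved if we exchange on and off and replace $n,\theta$ by $N-n,N-\theta$. "By symmetry" refers to this reflection. Sections III and IV hold for arbitrary integer thresholds.

**Definition 1.** A *minimal invariant set* is a nonempty set of states that no switch leaves and that has no proper nonempty subset with this property. Its states are reachable from one another. It is an *equilibrium* if it is a single state and a *fluctuation set* otherwise. Its levels form an interval $[L,R]$, its *range*. Its *amplitude* is $(R-L)/N$.

Almost surely, the dynamics enter a minimal invariant set and visit each of its states infinitely often.

**Remark 1.** In [1], [2] the state records only the number of $\mathtt A$-players in each subpopulation. Every transition of these counts lifts to each state with those counts. Hence their minimal invariant sets are the images of ours and have the same ranges.

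**Example 1.** The population in [2, Example 1] has $3,1,3,4$ anticoordinators with thresholds $8,9,10,19$, and $3,2,10,1,15$ coordinators with thresholds $5,10,14,19,25$. It is reported there to have an equilibrium at level $31$ and fluctuations over $[7,12]$ and $[18,20]$.

Can such a list be read off from the thresholds, and can it be shown to be complete?

## III. Background

Let $U_n$ be the set of agents who prefer $\mathtt A$ when $n$ others are on. It consists of the coordinators with $\theta\le n$ and the anticoordinators with $\theta>n$. Put $F(n)=|U_n|$.

**Definition 2.** A level $n$ is *central* if $F(n)\le n\le F(n-1)$. A state $S$ at a central level $n$ is *relaxed* if
$$U_n\cap U_{n-1}\subseteq S\subseteq U_{n-1}.$$
An *equilibrium level* is a central level that is not the threshold of any coordinator.

Relaxed states at level $n$ differ only in which anticoordinators with threshold $n$ are on. The first part of the next lemma is the equilibrium condition of [3], adapted to the present tie-breaking rule. All proofs are in the appendix.

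**Lemma 1.**
1. The equilibria are the relaxed states at equilibrium levels.
2. Every fluctuation set contains a relaxed state. The level of that state is the threshold of both a coordinator and an anticoordinator.
3. Two minimal invariant sets with intersecting ranges are the same fluctuation set, or are equilibria at the same level.

## IV. The Analysis of the Discrete Dynamics

### A. Intuition

Suppose that the level stays in $I=[L,R]$, where $L<R$. Call a coordinator *inner* if $\theta\in[L,R]$, and an anticoordinator *inner* if $\theta\in(L,R)$. All other agents are *outer*. The *default* of an outer agent is on for a coordinator with $\theta<L$ or an anticoordinator with $\theta\ge R$, and off otherwise. By (1), an outer agent cannot leave her default at a level in $I$.

Let $f$ be the number of outer agents whose default is on. Let $m$ and $k$ be the numbers of inner coordinators and inner anticoordinators, and put $h=f+k+m$. Write $k_{>t}$ and $k_{<t}$ for the numbers of inner anticoordinators with $\theta>t$ and $\theta<t$.

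An anticoordinator with $\theta\le t$ switches on only below level $t$. This and the symmetric observation suggest the following long-run constraints, which are those of [2]:
$$
\begin{aligned}
\#\{\text{inner anticoordinators on, with }\theta\le t\}&\le t-f &&\text{for all }t\ge f,\\
\#\{\text{inner anticoordinators off, with }\theta\ge t\}&\le h-t &&\text{for all }t\le h.
\end{aligned}\tag{2}
$$
When the outer agents are at their defaults, (2) confines the level between
$$
\mathrm{lo}(I)=\max_{t\le h}\,(t-k_{<t})-m
\qquad\text{and}\qquad
\mathrm{hi}(I)=\min_{t\ge f}\,(t+k_{>t})+m. \tag{3}
$$

### B. Traps

**Definition 3.** An interval $I=[L,R]\subseteq[0,N]$ with $L<R$ is a *trap* if $L\le\mathrm{lo}(I)$ and $\mathrm{hi}(I)\le R$. A single point is a trap if it is an equilibrium level. A trap is *minimal* if it contains no other trap.

**Lemma 2.** Let $I=[L,R]$ with $L<R$, and freeze the outer agents at their defaults. Every minimal invariant set of the resulting dynamics satisfies (2) and has its levels in $[\mathrm{lo}(I),\mathrm{hi}(I)]$. Moreover, every trap contains the range of a minimal invariant set of the original dynamics.

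The bounds (3) treat the inner coordinators as if they could switch at will. Our main result is that they are nevertheless exact.

**Theorem 1.** For every finite population governed by (1), the ranges of the minimal invariant sets are exactly the minimal traps, and these are pairwise disjoint. Each minimal trap $I=[L,R]$ with $L<R$ is the range of exactly one fluctuation set. It satisfies
$$L=\mathrm{lo}(I),\qquad R=\mathrm{hi}(I),$$
and no coordinator has threshold $L$ or $R$.

Thus perpetual fluctuations are possible if and only if some trap contains no equilibrium level.

**Corollary 1.** Suppose there are $T$ distinct thresholds, given with the number of agents of each kind at each threshold. The ranges of all minimal invariant sets can be listed with $O(T^3)$ arithmetic operations, independently of $N$.

**Revisiting Example 1.** The central levels are $10$, $19$, and $31$, and only $31$ is an equilibrium level. For $I=[7,12]$ we have $(f,k,m,h)=(7,7,2,16)$, so
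$$\mathrm{hi}(I)=\min\{14,12,12,10\}+2=12,\qquad \mathrm{lo}(I)=\max\{8,6,6,9\}-2=7.$$
The minimal traps are $[7,12]$, $[18,20]$, and $\{31\}$. The list in [2] is therefore complete.

### C. The form of a fluctuation set

**Theorem 2.** Let $\mathcal Y$ be a fluctuation set with range $[L,R]$.
1. Throughout $\mathcal Y$ the outer agents are at their defaults, and every inner agent switches within $\mathcal Y$. There is a cycle of $2(R-L)$ switches that climbs from level $L$ to level $R$ and returns.
2. A configuration of the inner anticoordinators occurs in $\mathcal Y$ if and only if it satisfies (2).
3. Let $u$ and $v$ be the numbers of inner anticoordinators and inner coordinators who are on. The pairs $(u,v)$ that occur in $\mathcal Y$ are exactly those in $[L-f,\,R-f-m]\times[0,m]$.

Part 1 identifies the benchmarks: the agents who keep switching are those with thresholds in $(L,R)$.

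**Remark 2.** Not every configuration of the inner coordinators need occur. Take three coordinators with thresholds $1,2,3$ and one anticoordinator with threshold $2$. The fluctuation set has range $[0,4]$. The third coordinator switches on only when everyone else is on, and the first switches off only when everyone else is off. So within the fluctuation set, the third is never on while the first is off.

## V. The Link to the Continuous-Time Dynamics

**Corollary 2.** Suppose that the threshold $\tau$ of each coordinator differs from that of each anticoordinator by at least $d>0$. If $N>1/d$, there is no fluctuation set, and the dynamics almost surely reach an equilibrium from every initial state.

This strengthens the vanishing of the amplitude in [1, Corollary 4]. It parallels a theorem of Dindoš and Mezzetti [12] for aggregative games with continuous actions, where convergence holds if the players' best replies slope in the same direction near each stable equilibrium.

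Let $G(x)$ be the proportion of agents who are coordinators with $\tau\le x$ or anticoordinators with $\tau\ge x$. The scalar mean dynamics of [1] are $\dot x=G(x)-x$, with the jumps of $G$ filled in. An equilibrium is *clean-cut* if it is not a threshold $\tau$, and *anticoordinator-driven* if it is the threshold of an anticoordinator. Assumption 1 of [1] requires that the subpopulations have distinct thresholds, none equal to a cumulative population proportion. In particular, no value of $G$ is a threshold.

**Corollary 3.** Under that assumption, let $n$ be a central level. If $F(n)<n$, the mean dynamics have an anticoordinator-driven equilibrium between $(n-1)/N$ and $n/N$. If $F(n)=n$, then $n/N$ is a clean-cut equilibrium. Hence, for a fluctuation set with range $[L,R]$, the real interval $[L/N,R/N]$ contains an anticoordinator-driven equilibrium unless $F(n)=n$ at every central level in $[L,R]$.

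**Example 2.** Let $m\ge1$ coordinators and $k$ anticoordinators share the threshold $\theta$, where $m\le\theta\le k$. The only minimal trap is $[\theta-m,\theta+m]$. Now take $m=k=\theta=N/2$, with $\tau=(\theta-\tfrac23)/N$ for the coordinators and $\tau=(\theta-\tfrac13)/N$ for the anticoordinators. The assumption of [1] holds, and the only mean equilibrium is the clean-cut point $1/2$. Yet the population fluctuates with amplitude one. So the exception in Corollary 3 occurs.

**Example 3.** In [1, Example 2], $N$ is a multiple of $30$ and $d=0.005$. A coordinator and an anticoordinator share an integer threshold only for $N=30,60,120$. The ranges are then $[24,30]$, $[48,60]$, and $[95,119]$. For every other admissible $N$ the population equilibrates almost surely.

**Remark 3.** It matters that agents exclude themselves. If they count themselves, anticoordinators alone can sustain a two-state cycle [2]. The population of [1, Example 4] has no shared integer threshold at $N=28$ or $56$, so under (1) it does not have the perpetual fluctuation reported there.

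## VI. The Asymptotic Behavior with Continuously Distributed Thresholds

Corollary 2 depends on a fixed gap between thresholds. If every agent draws her own threshold, typical gaps are of order $1/N$, and shared integer thresholds do not disappear.

**Assumption 1.** The agents are drawn independently. Each is a coordinator with $\tau\in dx$ with probability $\varphi_c(x)\,dx$, or an anticoordinator with $\tau\in dx$ with probability $\varphi_a(x)\,dx$, where $\varphi_c,\varphi_a$ are continuous on $[0,1]$. The function
$$\Phi(x)=\int_0^x\varphi_c+\int_x^1\varphi_a$$
has a unique fixed point $x^*$. The densities $\alpha=\varphi_c(x^*)$ and $\beta=\varphi_a(x^*)$ are positive, and $\alpha-\beta<1$.

The mean dynamics $\dot x=\Phi(x)-x$ then converge to $x^*$ from every initial condition.

**Theorem 3.** Under Assumption 1, there is a constant $\kappa>0$, and for each $\zeta>0$ a constant $M_\zeta$, such that the following hold for all large $N$. Probabilities refer to the draw of the population.
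1. With probability at least $\kappa$, there is no equilibrium and there is exactly one fluctuation set.
2. If $\alpha+\beta<1$, then with probability at least $1-\zeta$ every fluctuation set has amplitude at most $M_\zeta/N$.
3. If $\alpha+\beta>1$, then with probability at least $\kappa$ the event in part 1 occurs and the amplitude is at least $\kappa$.
4. With probability at least $1-\zeta$, the level has variance at most $M_\zeta$ under the invariant measure of each fluctuation set.

Stability of the mean equilibrium depends on the difference $\alpha-\beta$, whereas the amplitude depends on the sum $\alpha+\beta$. Above the transition, the population can have typical deviations of $O(1)$ agents and still make infinitely many excursions of order $N$.

## VII. Concluding Remarks

We determined the existence, number, ranges, and benchmarks of the fluctuation sets of every well-mixed population governed by (1). Fluctuations end at an explicit population size when the thresholds are fixed and distinct. Under Assumption 1 they can persist at every large size.

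Three questions remain. Theorem 2 gives two exact projections of a fluctuation set, but not a membership test for an arbitrary joint state. Theorem 3 does not give the amplitude when $\alpha+\beta=1$, which includes uniformly distributed thresholds. Finally, we have not treated agents who count themselves.

## Appendix: Proofs

### A. Proof of Lemma 1

At level $n$, an agent who is off can switch iff she is in $U_n$. An agent who is on can switch iff she is not in $U_{n-1}$. So $S$ is an equilibrium iff $U_n\subseteq S\subseteq U_{n-1}$. The set $U_n\setminus U_{n-1}$ consists of the coordinators with threshold $n$. This proves part 1.

We next show that every state leads to a relaxed state whose level depends only on the initial level. If $F(n)>n$, some agent can switch on. Continue upward to the first level with $F(n)\le n$, which is central. If instead $F(n)\le n$ and $F(n-1)<n$, some agent can switch off. Continue downward to the first level with $F(n-1)\ge n$, which is also central.

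At a central level $n$, suppose that an agent of $U_n$ is off, and switch her on. Since $n+1>F(n)$, an agent outside $U_n$ can then switch off. Repeat until $U_n\subseteq S$. Next, suppose that an agent outside $U_{n-1}$ is on, and switch her off. Since $n-1<F(n-1)$, an agent of $U_{n-1}$ can then switch on. Repeat until $S\subseteq U_{n-1}$. The second stage never switches off an agent of $U_n\cap U_{n-1}$, so the final state is relaxed.

If this state is not an equilibrium, some coordinator has threshold $n$. Then $n\ge F(n)>|U_n\cap U_{n-1}|$, so an anticoordinator with threshold $n$ is on. This proves part 2.

In that case, let $z,z'$ be anticoordinators with threshold $n$ who are on and off, respectively. Switch the coordinator on, $z$ off, the coordinator off, and $z'$ on. These switches obey (1) and exchange $z$ with $z'$. Hence all relaxed states at level $n$ are reachable from one another. Two minimal invariant sets that share a level contain relaxed states at a common level, and part 3 follows. ∎

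### B. Proof of Lemma 2

Let $t\ge f$, and let $X$ be the left side of the first inequality in (2). An increase of $X$ ends at a level at most $t$, so it leaves $X\le t-f$. If $X>t-f$, the level exceeds $t$ and one of the agents counted by $X$ can switch off. The earlier value of $X$ can then never be regained, which is impossible in a minimal invariant set. The second inequality is symmetric.

The level is at most $f+X+k_{>t}+m\le t+k_{>t}+m$. This gives the upper bound, and the lower bound is symmetric.

If $I$ is a trap, these levels lie in $I$, where no outer agent can leave her default. So the set is also minimal invariant for the original dynamics. One-point traps are covered by Lemma 1. ∎

### C. Proof of Theorem 1

The main step is to show that the range of a fluctuation set is a trap. Fix a fluctuation set $\mathcal Y$. Number the coordinators so that their thresholds satisfy $c_1\le c_2\le\cdots$. Put $c_0=-\infty$, and $c_v=+\infty$ beyond the last coordinator.

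A *loop* consists of two numbers of coordinators $i<j$ and a partition of the anticoordinators into a set $\mathcal P$ that stays on, a set $\mathcal Q$ that stays off, and $w\ge1$ *movers*. With $l=|\mathcal P|+i$ and $r=|\mathcal P|+w+j$, we require:

- **(L1)** For each $t\ge l$, at most $t-l$ movers have $\theta\le t$. For each $t\le r$, at most $r-t$ movers have $\theta\ge t$.
- **(L2)** $|\mathcal P|+v\le c_v<|\mathcal P|+w+v$ for $i<v\le j$.
- **(L3)** $c_i\le l$ and $c_{j+1}\ge r$. All thresholds in $\mathcal P$ exceed $l$, and all thresholds in $\mathcal Q$ are below $r$.
- **(L4)** The *bottom state* $S^-$, consisting of $\mathcal P$ and coordinators $1,\dots,i$, lies in $\mathcal Y$.

The loop has *rows* $[i,j]$ and *length* $r-l$. If the movers have thresholds $b_1\le\dots\le b_w$, then (L1) is equivalent to
$$|\mathcal P|+s+i\le b_s<|\mathcal P|+s+j\qquad(1\le s\le w).\tag{4}$$
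Also, (4) for any ordering of the movers implies (L1).

By (1), (4), and (L2), the following cycle starts and ends at $S^-$. The movers switch on in increasing order. Coordinators $i+1,\dots,j$ switch on, giving the *top state* $S^+$ at level $r$. The movers switch off in decreasing order, and then coordinators $j,\dots,i+1$ switch off. So (L4) is equivalent to $S^+\in\mathcal Y$, and the notion of a loop is symmetric. All agents who switch in this cycle have thresholds in $(l,r)$.

**Lemma A1.** There is a loop with $c_i<l$ and $c_{j+1}>r$ such that no loop with the same rows is longer.

*Proof.* Choose a family of loops with pairwise disjoint rows and maximum total length. The family may be empty. We index the data of a member $B$ by $B$.

*Step 1: a grid containing the family.* If $j_B<i_{B'}$, then $r_B\le c_{j_B+1}\le c_{i_{B'}}\le l_{B'}$. So the intervals $(l_B,r_B)$ do not overlap.

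List the anticoordinators in decreasing order of threshold. For each $B$, those with thresholds in $(l_B,r_B)$ form a consecutive *group*. Rearrange this group so that its members in $\mathcal P_B$ come first, then the movers in increasing order, then its members in $\mathcal Q_B$. Let $a_u$ be the threshold at position $u$ of the final list. By (L3), the first $p_B=|\mathcal P_B|$ positions hold exactly $\mathcal P_B$, and the movers of $B$ fill the positions up to $q_B=p_B+w_B$.

Let the grid point $(u,v)$ be the state in which the first $u$ anticoordinators and the first $v$ coordinators are on. By (1), exactly one direction of each grid edge is a possible switch:
$$
\begin{aligned}
(u-1,v)\to(u,v)&\quad\text{iff}\quad u+v\le a_u,\\
(u,v-1)\to(u,v)&\quad\text{iff}\quad u+v>c_v,
\end{aligned}\tag{5}
$$
and otherwise the edge points the other way. The cycle of $B$ is the boundary of the rectangle $[p_B,q_B]\times[i_B,j_B]$. Add an *extra arc* from every point of this rectangle to its corner $(p_B,i_B)$.

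The grid points in $\mathcal Y$ form a set that no arc leaves, by (L4). This set is nonempty: it contains the loops of the family, and if the family is empty it contains a relaxed state, by the proof of Lemma 1. Choose within it a strongly connected set $\mathcal C$ that no arc leaves. Let $[p,q]\times[i,j]$ be the bounding box of $\mathcal C$, and put $l=p+i$ and $r=q+j$.

*Step 2: the boundary of the box.* Arcs of $\mathcal C$ cross the gap between any two adjacent columns of the box in both directions. The same holds for adjacent rows. If an extra arc of $B$ crosses a gap, then the cycle of $B$ lies in $\mathcal C$ and crosses that gap both ways. So each gap is crossed both ways by true switches. By (5),
$$
u+i\le a_u<u+j\quad(p<u\le q),\qquad p+v\le c_v<q+v\quad(i<v\le j).\tag{6}
$$
Hence the box is a single point, or else $p<q$, $i<j$, and its boundary is a directed cycle. Since $\mathcal C$ meets the boundary, it contains the whole boundary. No arc leaves the box from a corner, so
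$$
c_i<l,\qquad c_{j+1}>r,\qquad a_{q+1}\le q+i,\qquad a_p\ge p+j.\tag{7}
$$
The last two inequalities apply when those positions exist.

*Step 3: if the rows of $B$ meet $[i,j]$, then its rectangle lies in the box.* Suppose that $q<p_B$. The agent at position $q+1$ is then in $\mathcal P_B$, so
$$p_B+i_B<a_{q+1}\le q+i.$$
This gives $i_B<i\le j_B$. Then (L2) for $B$ gives $c_i\ge p_B+i>l$, contradicting (7). By symmetry, $q_B<p$ is also impossible. So the rectangle of $B$ meets the box.

If the rectangle were not contained in the box, it would contain a boundary point of the box. An extra arc from that point would put the cycle of $B$ in $\mathcal C$, and hence the rectangle in the box. This proves the claim.

For every other member $B$, (L3) and (7) give $r_B<l$ or $l_B>r$. Thus each member of the family satisfies
$$[l_B,r_B]\subseteq[l,r],\qquad\text{or}\qquad r_B<l,\qquad\text{or}\qquad l_B>r.\tag{8}$$

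*Step 4: the box is a loop.* Let $u>q$. Either $a_u\le a_{q+1}\le q+i$, or positions $u$ and $q+1$ lie in the group of some $B$. In the second case $l_B<a_{q+1}\le r$, so (8) gives $a_u<r_B\le r$. Symmetrically, each $u\le p$ has $a_u\ge p+j$ or $a_u>l$.

If the box were a point, these inequalities and (7) would make it an equilibrium in $\mathcal Y$, which is impossible. So $p<q$ and $i<j$. Therefore $a_u<r$ for $u>q$, and $a_u>l$ for $u\le p$. Let $\mathcal P$ be the first $p$ anticoordinators, the movers the next $q-p$, and $\mathcal Q$ the rest. By (6) and (7), this is a loop with the required strict inequalities.

By Step 3, the members of the family whose rows meet $[i,j]$ have total length at most $r-l$. A longer loop with rows $[i,j]$ could replace them and increase the total length of the family. So no such loop exists. ∎

Among the loops with the values $i,j,l,r$ of Lemma A1, fix one that minimizes $\sum_{\mathcal P}\theta-\sum_{\mathcal Q}\theta$. Call $t\ge l$ *low-tight* if exactly $t-l$ movers have $\theta\le t$. Call $t\le r$ *high-tight* if exactly $r-t$ movers have $\theta\ge t$.

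**Lemma A2.** Every threshold in $\mathcal Q$ that exceeds $l$ is low-tight. Every threshold in $\mathcal P$ that is below $r$ is high-tight.

*Proof.* Let $z\in\mathcal Q$ have threshold $\theta_z>l$. Suppose that no $t\ge\theta_z$ is low-tight. Make $z$ a mover, which increases $r$ by one. Both parts of (L1) still hold, the second because $\theta_z<r$. So does (L2), and (L3) holds because $c_{j+1}\ge r+1$. The bottom state is unchanged. This is a longer loop with the same rows, a contradiction.

Let $t$ be the least low-tight value with $t\ge\theta_z$, and suppose that $t>\theta_z$. Since $t-1$ is not low-tight, some mover has threshold $t$. Put her in $\mathcal Q$ and make $z$ a mover. The first counts in (L1) increase only at $\theta_z,\dots,t-1$, where they were not tight. The second counts do not increase. The bottom state is unchanged and the minimized quantity decreases, a contradiction. The claim for $\mathcal P$ is symmetric. ∎

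**Lemma A3.** The range of $\mathcal Y$ is $[l,r]$. Moreover, there are no thresholds $t$ in $\mathcal Q$ and $t'$ in $\mathcal P$ with $l<t<t'<r$.

*Proof.* Let $X_t(S)$ count the anticoordinators who are on with $\theta\le t$. Let $Y_t(S)$ count those who are off with $\theta\ge t$. Define the deficits
$$\xi_t(S)=X_t(S^+)-X_t(S),\qquad \eta_t(S)=Y_t(S^-)-Y_t(S).$$
If $t$ is low-tight, the state at level $t$ on the ascent of the loop has $\xi_t=\eta_{t+1}=0$ and exactly $i$ coordinators on. So a state with at least $i$ coordinators on has level at least $t-\xi_t+\eta_{t+1}$. Using also the symmetric statement, a state $S$ with between $i$ and $j$ coordinators on satisfies
$$
\begin{aligned}
t\text{ low-tight and }|S|\le t&\ \Longrightarrow\ \xi_t\ge\eta_{t+1},\\
t\text{ high-tight and }|S|\ge t&\ \Longrightarrow\ \eta_t\ge\xi_{t-1}.
\end{aligned}\tag{9}
$$

Let $\mathcal Z$ be the set of states in which coordinators $1,\dots,i$ are on, the coordinators after $j$ are off, and all deficits are nonnegative. It contains $S^-$. In $\mathcal Z$, between $|\mathcal P|$ and $|\mathcal P|+w$ anticoordinators are on, so the level lies in $[l,r]$. Since $c_i<l$ and $c_{j+1}>r$, no switch by a coordinator leaves $\mathcal Z$.

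Suppose that an anticoordinator with threshold $\theta$ switches on from a state of $\mathcal Z$. Then $\theta>l$, the new level is at most $\theta$, and no $\eta$ decreases. If some $\xi_t$ becomes negative, take the least such $t$. Then $t\ge\theta$. Since $\xi_t<\xi_{t-1}$, some anticoordinator with threshold $t$ is now on but is off in $S^+$. She is in $\mathcal Q$, so $t$ is low-tight by Lemma A2. Now (9) gives $\xi_t\ge0$, a contradiction. Switching off is symmetric. So $\mathcal Z$ is invariant and contains $\mathcal Y$. Since $\mathcal Y$ contains the loop, its range is $[l,r]$.

Suppose that $t,t'$ as in the statement exist, and choose them with $t'-t$ minimal. All anticoordinators with thresholds in $(t,t')$ are then movers, so they are on in $S^+$ and off in $S^-$. Hence, in every state,
$$\eta_{t+1}\ge\eta_{t'}\qquad\text{and}\qquad\xi_{t'-1}\ge\xi_t.$$
By Lemma A2, $t$ is low-tight and $t'$ is high-tight. From $S^+$, switch off one of the $t-l\ge1$ movers with $\theta\le t$. Now $\xi_t=1$ and $\eta_{t'}=r-t'\ge1$.

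Both deficits remain positive forever. Indeed, a switch that decreases $\xi_t$ leaves $\eta_{t'}$ unchanged and ends at a level at most $t$. After it, (9) gives $\xi_t\ge\eta_{t+1}\ge\eta_{t'}\ge1$. A switch that decreases $\eta_{t'}$ is symmetric. So $S^+$, where $\xi_t=0$, is never reached again. This contradicts $S^+\in\mathcal Y$. ∎

*Proof of Theorem 1.* Let $I=[l,r]$. Its inner coordinators are $i+1,\dots,j$, so $m=j-i$, and none has threshold $l$ or $r$. By (L3), the outer agents are at their defaults on the loop, and hence throughout $\mathcal Y$. In particular $f\le l$.

If $\mathcal Q$ has no inner agent, all inner agents are on in $S^+$. Taking $t=f$ in (3) gives $\mathrm{hi}(I)\le f+k+m=r$.

Otherwise, let $t$ be the largest threshold in $\mathcal Q$. Then $t>l\ge f$, and $t$ is low-tight. By Lemma A3, all inner anticoordinators with $\theta>t$ are movers. So $k_{>t}=w-(t-l)$, and
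$$\mathrm{hi}(I)\le t+k_{>t}+m=l+w+m=r.$$
By symmetry, $\mathrm{lo}(I)\ge l$. Thus $I$ is a trap. Lemma 2 applied to $\mathcal Y$ gives the reverse inequalities, so $\mathrm{lo}(I)=l$ and $\mathrm{hi}(I)=r$.

We now know that the range of every minimal invariant set is a trap, and that every trap contains such a range. By Lemma 1, two such ranges are equal or disjoint. So they are exactly the minimal traps. Uniqueness of the fluctuation set is part 3 of Lemma 1. ∎

### D. Proof of Theorem 2

We keep the loop and the notation of Appendix C.

*Part 1.* The loop supplies the cycle, and the outer agents were treated above. The inner coordinators and the movers switch in the cycle. An inner agent of $\mathcal P$ can switch off at $S^+$, and an inner agent of $\mathcal Q$ can switch on at $S^-$.

*An exchange property.* Let $S\in\mathcal Y$, and let $z\in S$ and $z'\notin S$ be inner anticoordinators with $\theta_z\le\theta_{z'}$. We claim that replacing $z$ by $z'$ gives a state of $\mathcal Y$.

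Take a path in $\mathcal Y$ that ends at $S$ and along which $z$ switches. Consider the last switch by $z$ or $z'$. If $z$ switches on, let $z'$ switch on instead. If $z'$ switches off, let $z$ switch off instead. Either replacement obeys (1). All levels are unchanged, so the later switches remain possible. This proves the claim.

*Part 2.* Necessity is Lemma 2. Conversely, let $S$ satisfy (2), with the outer agents at their defaults. Suppose that some $\xi_t(S)$ is negative, and take the least such $t$. As before, $t$ is the threshold of an inner agent of $\mathcal Q$, so it is low-tight. By Lemma A3, no inner agent of $\mathcal P$ has a larger threshold. The state at level $t$ on the ascent therefore shows that $X_t(S^+)=t-f$, which contradicts (2). So all $\xi_t(S)$ are nonnegative, and by symmetry so are all $\eta_t(S)$.

It follows that some state $S'$ on the ascent has as many anticoordinators on as $S$. For each $t$, either $\xi_t(S')=0$ or $\eta_{t+1}(S')=0$. The difference $\xi_t-\eta_{t+1}$ depends only on the number of anticoordinators who are on. Hence $X_t(S)\le X_t(S')$ for every $t$.

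Match the anticoordinators of $S'\setminus S$ with those of $S\setminus S'$ in increasing order of threshold. Each is matched to one whose threshold is at least as large. The exchange property now gives a state of $\mathcal Y$ in which the same anticoordinators are on as in $S$.

*Part 3.* The inclusion $\mathcal Y\subseteq\mathcal Z$ confines the pairs to the stated rectangle. For the converse, use the grid (5) with the anticoordinators in decreasing order. By the loop and the exchange property, $(|\mathcal P|,v)$ and $(|\mathcal P|+w,v)$ lie in $\mathcal Y$ for each $v\in[i,j]$. Since $a_u-u$ is decreasing, the edges of row $v$ point right up to some position and left after it. So every point between the two ends is reachable from one of them. ∎

### E. Proofs of the corollaries

*Corollary 1.* The inner agents of a fluctuation set are those whose thresholds lie in a run of consecutive values among the $T$ thresholds. There are $O(T^2)$ runs. A run determines $f,k,m,h$ and the two values (3) in $O(T)$ operations, because the extrema are attained at $f$, at $h$, or at a threshold. Keep the interval $[\mathrm{lo},\mathrm{hi}]$ if $\mathrm{lo}<\mathrm{hi}$ and its inner agents are exactly those of the run. Add the equilibrium levels, each of which is a threshold or one of the $O(T)$ values of $F$.

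The resulting list consists of traps. By Theorem 1 it includes all minimal traps. Its minimal members are found by sorting. ∎

*Corollary 2.* Two agents with the same integer threshold $\theta$ both have $\theta-1\le N\tau\le\theta$. For a coordinator and an anticoordinator this is impossible when $N>1/d$. Apply part 2 of Lemma 1. ∎

*Corollary 3.* We have $G(n/N)=F(n)/N$. If $F(n)=n$, then $n/N$ is a fixed point of $G$, and by assumption it is not a threshold.

If $F(n)<n$, then $G((n-1)/N)\ge n/N>G(n/N)$. The function $G$ is upper semicontinuous, and its values are multiples of $1/N$. Let $x$ be the largest point between $(n-1)/N$ and $n/N$ with $G(x)\ge n/N$. Then
$$G(x+)\le (n-1)/N\le x<G(x).$$
So $x$ is the threshold of an anticoordinator, and the filled-in jump of $G$ at $x$ contains $x$.

Finally, a central level in the range of a fluctuation set is the threshold of a coordinator, by Lemma 1. It therefore exceeds $L$, by Theorem 1. ∎

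### F. Proof of Theorem 3

Choose $\varepsilon>0$ with $3\varepsilon<\min\{\alpha,\beta,1-\alpha+\beta\}$. If $\alpha+\beta\ne1$, require also $3\varepsilon<|\alpha+\beta-1|$. Since $\Phi(0)>0$ and $\Phi(1)<1$, we have $0<x^*<1$. Choose $\delta>0$ so that $[x^*-4\delta,x^*+4\delta]\subset(0,1)$ and the densities are within $\varepsilon/2$ of $\alpha$ and $\beta$ on this interval.

Let $C_t$ and $A_t$ be the numbers of coordinators and anticoordinators with threshold $t$. Call a level $n$ with $|n-Nx^*|\le\delta N$ *$M$-regular* if, for every $1\le\ell\le2\delta N$, each of $[n+1,n+\ell]$ and $[n-\ell,n-1]$ satisfies
$$\Big|\sum_tC_t-\alpha\ell\Big|\le\varepsilon\ell+M,\qquad \Big|\sum_tA_t-\beta\ell\Big|\le\varepsilon\ell+M.$$
We use three standard estimates.

**(a)** Given any fixed values of $C_n$ and $A_n$, these sums are binomial. For large $N$, their means are within $3\varepsilon\ell/4$ of $\alpha\ell$ and $\beta\ell$. By Bernstein's inequality and a sum over $\ell$, the conditional probability that $n$ is not $M$-regular is at most $\gamma(M)$, where $\gamma(M)\to0$ as $M\to\infty$.

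**(b)** Let $J$ be the set of integers within $3\delta N$ of $Nx^*$, and let $\mathcal W=(C_t,A_t)_{t\in J}$. For $n\in J$, the number $F(n)$ is a function of $\mathcal W$ plus $Z$, where $Z$ counts the coordinators with thresholds below $J$ and the anticoordinators with thresholds above $J$.

Given $\mathcal W$, the variable $Z$ is binomial with success probability bounded away from $0$ and $1$. Its number of trials is of order $N$, except with exponentially small probability. Outside that exception, the local limit theorem shows that each value of $Z$ has conditional probability $O(N^{-1/2})$. For fixed $K$, each value within $K\sqrt N$ of the conditional mean has conditional probability at least a constant times $N^{-1/2}$.

**(c)** By the Dvoretzky–Kiefer–Wolfowitz inequality, the cumulative counts of thresholds of each kind are uniformly within $O(\sqrt N)$ of their means, in probability. We have $\mathbb E F(n)=N\Phi(n/N)$. Also, $\Phi(x)-x$ has the sign of $x^*-x$, and its absolute value is at least a constant times $|x-x^*|$. So all central levels are within $O(\sqrt N)$ of $Nx^*$, in probability.

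*Part 1.* Fix $M$ with $\gamma(M)\le1/4$ and an integer $H>4M+2\beta$. For $|n-Nx^*|\le\sqrt N$, let $E_n$ be the event that
$$C_n=H,\qquad A_n=3H,\qquad n\text{ is }M\text{-regular},\qquad F(n)=n-H.$$
By the Poisson limit and (a), the first three conditions hold together with probability bounded away from zero. They depend only on $\mathcal W$. The variable $\mathbb E[F(n)\mid\mathcal W]$ has mean $n+O(\sqrt N)$ and variance at most $N$. By Chebyshev's inequality, for a large constant $K$ we may also require it to lie within $K\sqrt N$ of $n-H$, and the probability stays bounded away from zero. By (b), $\mathbb P(E_n)$ is at least a constant times $N^{-1/2}$.

On $E_n$ we have $F(n-1)=n+H$, so $n$ is central. For $1\le\ell\le2\delta N$, regularity gives
$$
\begin{aligned}
F(n+\ell-1)&\le n-H+(\alpha-\beta+2\varepsilon)(\ell-1)+2M<n+\ell,\\
F(n-\ell)&\ge n+H-(\alpha-\beta+2\varepsilon)(\ell-1)-2M>n-\ell.
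\end{aligned}
$$
So no other level within $2\delta N$ of $n$ is central. The events $E_n$ are therefore disjoint for large $N$, and their union has probability bounded away from zero. By (c), a more distant central level exists with probability $o(1)$. When $E_n$ holds and $n$ is the only central level, Lemma 1 gives no equilibrium and exactly one fluctuation set.

*Part 3.* On this event, let $I=[L,R]\ni n$ be the range, and suppose that $D=R-L\le2\delta N$. Regularity gives
$$m\ge H+(\alpha-\varepsilon)D-2M.\tag{10}$$
It also shows that, for $L\le t<t'\le R$,
$$\sum_{t<s<t'}A_s\ge\beta(t'-t)-2\varepsilon D-2M-2\beta.\tag{11}$$
By Theorem 1, $R=t+k_{>t}+m$ for a minimizer $t\ge f$ in (3). Since $m\ge1$, we have $t<R$. If $t\ge L$, then (11) gives
$$m=R-t-k_{>t}\le\big(\max\{1-\beta,0\}+2\varepsilon\big)D+2M+2\beta.$$
This contradicts (10), because $\alpha-\max\{1-\beta,0\}>3\varepsilon$ and $H>4M+2\beta$.

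So $t<L$. Then $k_{>t}=k$, minimality forces $t=f$, and $R=h$. By symmetry, $L=f$. Now (10) and (11) give
$$D=k+m\ge H+(\alpha+\beta-3\varepsilon)D-4M-2\beta>D,$$
a contradiction. Hence the amplitude exceeds $2\delta$.

*Typical central levels.* For the remaining parts, call $n$ *good* if it is $M$-regular and $C_n+A_n\le M$. We claim that, for a suitable $M=M(\zeta)$ and all large $N$, every central level is good with probability at least $1-\zeta/2$.

By (c), choose $K$ so that all central levels are within $K\sqrt N$ of $Nx^*$ with probability at least $1-\zeta/4$. Given $\mathcal W$, such a level $n$ is central for at most $1+A_n$ values of $Z$. By (b), up to an exponentially small term,
$$\mathbb P(n\text{ is central and not good})\le O(N^{-1/2})\;\mathbb E\big[(1+A_n)\mathbf 1_{\{n\text{ not good}\}}\big].$$
The second moments of $A_n$ and $C_n$ are bounded. By (a) and the Cauchy–Schwarz inequality, the expectation is arbitrarily small for large $M$. Summing over the $O(K\sqrt N)$ levels proves the claim.

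Assume from now on that all central levels are good. Let $\mathcal Y$ be a fluctuation set and $S_0\in\mathcal Y$ a relaxed state, at level $n_0$.

*Part 2.* For $I=[n_0-\ell,n_0+\ell]$ with $\ell\le2\delta N$, goodness gives
$$
h\le F(n_0)+(\alpha+\beta+2\varepsilon)\ell+3M,\qquad
f\ge F(n_0-1)-(\alpha+\beta+2\varepsilon)\ell-3M.
$$
Take $\ell=\lceil 3M/(1-\alpha-\beta-2\varepsilon)\rceil$. Since $n_0$ is central, $[f,h]\subseteq I$. The outer agents are at their defaults in $S_0$. As long as they stay there, the level is in $[f,h]$, where none of them can switch. So the amplitude of $\mathcal Y$ is at most $2\ell/N$.

*Part 4.* Let $S$ have the invariant distribution on $\mathcal Y$, and put $n=|S|$. Expectations now refer to this distribution. Let $\widehat S$ be the set of agents who prefer $\mathtt A$ at $S$. Let $V(n)$ be the number of agents with thresholds between $n$ and $n_0$, inclusive. Then $|\widehat S\triangle S_0|\le V(n)$.

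By stationarity, each agent is in $S$ with the same probability as in $\widehat S$. Hence $\mathbb E|S\triangle S_0|=\mathbb E|\widehat S\triangle S_0|$, and so $\mathbb E|S\triangle\widehat S|\le2\,\mathbb EV(n)$. The expected one-step change of $(n-n_0)^2$ is zero, which gives
$$
\mathbb E\big[(n-n_0)(n-|\widehat S|)\big]=\tfrac12\,\mathbb E|S\triangle\widehat S|\le\mathbb EV(n).\tag{12}
$$

If $n=n_0+\ell$ with $1\le\ell\le2\delta N$, then
$$|\widehat S|\le F(n_0)+\sum_{n_0<t\le n}C_t-\sum_{n_0<t<n}A_t\le n_0+(\alpha-\beta+2\varepsilon)\ell+2M+\beta.$$
The symmetric bound holds for $n=n_0-\ell$. For $|n-n_0|>2\delta N$, estimate (c) shows that $n-|\widehat S|$ has the sign of $n-n_0$ and is of order $N$, except on a set of populations of probability $o(1)$. So there are positive constants $\kappa_1,\kappa_2$, independent of $N$, such that at every state
$$(n-n_0)(n-|\widehat S|)\ge\kappa_1(n-n_0)^2-\kappa_2|n-n_0|,\qquad V(n)\le\kappa_2(|n-n_0|+1).$$
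Put $\sigma^2=\mathbb E(n-n_0)^2$. Then (12) gives $\kappa_1\sigma^2\le2\kappa_2\sigma+\kappa_2$, which bounds the variance independently of $N$. ∎
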